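# Certifying the global optimality of the oracle solution with nonconvex penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Algorithms such as the orthogonalising EM (OEM) algorithm can find a local solution of a nonconvex penalised least squares problem that equals the oracle estimator. We ask when one can also prove, from the data, that this solution is the global minimiser. We treat SCAD, MCP and best subset selection at the penalty level $\lambda=\sigma(2c\log p/n)^{1/2}$, $c>1$, for sparse strong signals and well-conditioned, right-rotationally invariant designs with $n\ge p$. Let $v$ be the variance inflation factor of the design and $\kappa\lambda^2$ the cost of a large coefficient. The oracle estimator is asymptotically the global minimiser for every $v$. Diagonal relaxations prove this when $v<\kappa c$ and fail when $v>\kappa c$. We give a polynomial-time algorithm that proves it when $v<4\kappa c$. When $v>4\kappa c$, every first-moment certificate given by a polynomial of degree at most $p^\delta$ fails, and a successful polynomial-time algorithm would solve a variant of the planted sparse vector problem. For standard Gaussian designs with $p/n\to\rho\in(0,1)$, the threshold $4\kappa c(1-\rho)=1$ is exact for low-degree certificates of this type, without any complexity assumption.

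**KEYWORDS** Best subset selection; computational threshold; nonconvex optimisation; oracle property; penalised regression

## 1. Introduction

Suppose that we observe

$$y=X\beta+\varepsilon, \tag{1}$$

where $X$ is an $n\times p$ matrix of rank $p$, $\beta$ is sparse, and the errors have variance $\sigma^2$. A penalised least squares estimator minimises

$$Q(b)=\frac1n\|y-Xb\|^2+2\sum_{j=1}^pP(|b_j|). \tag{2}$$

We consider penalties with $P(0)=0$ for which, with a tuning parameter $\lambda>0$ and a constant $\kappa\ge1$,

$$\kappa\lambda^2-(\kappa\lambda-t)_+^2/\kappa\ \le\ 2P(t)\ \le\ \kappa\lambda^2,\qquad t\ge0. \tag{3}$$

This class contains the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001), with $\kappa=a+1$, and the minimax concave penalty (MCP) of Zhang (2010), with $\kappa=a$. Here $a$ is the usual shape parameter. It also contains best subset selection, $2P(t)=\lambda^2I(t\ne0)$, with $\kappa=1$.

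Minimising (2) is NP-hard in general (Huo & Chen, 2010), so much of the theory concerns local solutions. The target is the oracle estimator, the least squares fit on the true support. Xiong, Dai, and Qian (2017) proved that the OEM algorithm of Xiong, Dai, Huling, and Qian (2016) converges to it from a sufficiently accurate start, with emphasis on tall data, $n>p$. Related guarantees are given by Fan, Xue, and Zou (2014), Wang, Liu, and Zhang (2014) and Loh and Wainwright (2017). Under eigenvalue conditions the oracle estimator is also the global minimiser with high probability (Kim, Choi, & Oh, 2008; Kim & Kwon, 2012; Zhang & Zhang, 2012).

A probabilistic guarantee does not tell a user whether, for the data in hand, another of the many local solutions is better. Mixed integer programming can decide this (Bertsimas, King, & Mazumder, 2016; Liu, Yao, & Li, 2016), but proving optimality often takes far longer than finding the optimum. Convex relaxations give a quick proof when they are exact (Pilanci, Wainwright, & El Ghaoui, 2015). Dong, Chen, and Linderoth (2015) showed that the strongest relaxation obtained by extracting a diagonal matrix from $X'X$ is a semidefinite program. On the negative side, there is evidence that the restricted isometry property is hard to certify when $p>n$ (Wang, Berthet, & Plan, 2016; Ding, Kunisky, Wein, & Bandeira, 2021). The obstruction of Ding et al. is a sparse vector hidden in the kernel of $X$, which cannot occur for a design of full column rank.

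In this paper we locate the limit of efficient certification for tall data, including its constant. We assume a well-conditioned, right-rotationally invariant design, nonzero coefficients much larger than $\lambda$, and

$$\lambda^2=2c\sigma^2\log p/n,\qquad c>1. \tag{4}$$

The design enters only through its variance inflation factor $v$, the limiting average eigenvalue of $(X'X/n)^{-1}$. For every $v$, the oracle estimator is easy to compute and is the global minimiser with probability tending to one. Proving its optimality has three regimes.

- If $v<\kappa c$, a diagonal relaxation gives a proof.
- If $\kappa c<v<4\kappa c$, all diagonal relaxations fail, but another polynomial-time algorithm gives a proof.
- If $v>4\kappa c$, a better solution can be hidden in the design without changing the response, the gradient at the oracle estimator, or the spectrum. The expectations of low-degree polynomials barely change. This rules out low-degree certificates unconditionally, and polynomial-time algorithms under a hardness assumption stated in Section 3.

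Three earlier ideas are used. Bandeira, Kunisky, and Wein (2020) showed that certification is hard by planting a solution that is difficult to detect. Mao and Wein (2021) found the low-degree threshold for detecting a sparse vector in a random subspace. Diakonikolas, Hopkins, Pensia, and Tiegel (2024) gave matching certificates for sparse singular values of Gaussian matrices. Our contribution is to show, in both directions, that this subspace problem governs global optimality in (2). This requires a two-stage optimality criterion and a planting construction that preserves the gradient and the spectrum exactly.

Section 2 describes the diagonal relaxation as a reversal of OEM. Section 3 states the main results, and Section 4 treats Gaussian designs. Section 5 has concluding remarks. Proofs are collected in the Appendix.

## 2. Orthogonalisation from below

Let $S$ be the support of $\beta$ and $p_1=|S|$. Split the columns of $X$ into $X_1$, indexed by $S$, and $X_2$. Let $\hat\beta^*$ be the oracle estimator, and put

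$$\Gamma=X'X/n,\qquad r=y-X\hat\beta^*,\qquad g=X'r/n.$$

Note that $g_j=0$ for $j\in S$. Define

$$\psi_j(t;\mu)=\mu t^2-2g_jt+2P(|\hat\beta_j^*+t|)-2P(|\hat\beta_j^*|).$$

For any numbers $\mu_1,\dots,\mu_p$,

$$Q(\hat\beta^*+h)-Q(\hat\beta^*)=h'\{\Gamma-\operatorname{diag}(\mu_j)\}h+\sum_{j=1}^p\psi_j(h_j;\mu_j). \tag{5}$$

OEM adds rows to $X$ until the columns are orthogonal. This amounts to taking all $\mu_j$ equal to a number $d_n\ge\lambda_{\max}(\Gamma)$ and minimising the last sum in (5), which is then an upper bound. Nonnegativity of all $\psi_j(\cdot\,;d_n)$ is the fixed point condition of OEM. Reversing the matrix inequality turns the same condition into a proof of global optimality.

**Definition 2.1:** A *diagonal certificate* is a vector $(\mu_1,\dots,\mu_p)$ such that $\Gamma\succeq\operatorname{diag}(\mu_j)$ and $\psi_j(t;\mu_j)\ge0$ for all $j$ and $t$.

For best subset selection, a diagonal certificate exists exactly when the optimal perspective relaxation of Dong et al. (2015) has value $Q(\hat\beta^*)$.

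Its weakness is that $\mu_j\le1/(\Gamma^{-1})_{jj}$. In effect, the relaxation lets all other columns cancel part of column $j$, without charging them a penalty. To do better, one must prove that a *sparse* combination of columns cannot produce this cancellation. We will see that this is needed only for the variables with $g_j^2$ above about $\kappa\lambda^2/v$. There are roughly $p^{1-\kappa c/v}$ of them, and the critical number turns out to be $p^{3/4}$.

## 3. Main results

All limits are taken as $p\to\infty$, with $n\ge p$. The penalty satisfies (3) with $\kappa$ fixed.

**Assumption 3.1:** The errors are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $X$.

**Assumption 3.2:** The matrix $X$ has rank $p$, and $XO$ has the same law as $X$ for every orthogonal $O$. For constants $\gamma\in(0,1]$ and $v\ge1$, the eigenvalues of $\Gamma$ lie in $[\gamma,1/\gamma]$ with probability tending to one, and $\operatorname{tr}(\Gamma)/p\to1$ and $\operatorname{tr}(\Gamma^{-1})/p\to v$ in probability.

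**Assumption 3.3:** The tuning parameter satisfies (4) with $c>1$ fixed, $p_1\log p=o(p)$, and $\min_{j\in S}|\beta_j|/\lambda\to\infty$.

**Remark 3.1:** Assumption 3.2 holds for any matrix with such a spectrum after multiplication on the right by a uniformly random orthogonal matrix. The ratio $n/p$ may be arbitrarily large. The variance inflation factors $\Gamma_{jj}(\Gamma^{-1})_{jj}$ converge uniformly to $v$. The signal strength condition also appears in Xiong et al. (2017).

The first result is a benchmark.

**Theorem 3.1:** *Under Assumptions 3.1–3.3, the following hold with probability tending to one.*

*(i) $\hat\beta^*$ is the unique global minimiser of $Q$.*

*(ii) A diagonal certificate exists if $v<\kappa c$, and none exists if $v>\kappa c$.*

Call a possibly randomised algorithm *errorless* if, on every input $(X,y)$, it either returns a global minimiser of $Q$ or declines to answer. It is not told $S$. Running time refers to real arithmetic, with eigendecompositions and normal random numbers available.

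**Theorem 3.2:** *Suppose that Assumptions 3.1–3.3 hold and $v<4\kappa c$. There is an errorless polynomial-time algorithm that returns $\hat\beta^*$ with probability tending to one.*

The algorithm tests a candidate solution in two stages. A diagonal bound first shows that any better solution must be nearly supported on at most $p^{3/4}$ further variables. A spectral bound then shows that so few columns cannot cancel the columns with large gradients. The test can be applied to the output of OEM or of any other method. Its constants, and the exponent of its running time, depend on $(c,\kappa,v,\gamma)$.

For the converse we use polynomials that may depend without restriction on

$$\mathcal D=(y,X_1,g).$$

**Definition 3.1:** A statistic $f(X,y)$ has *degree at most $D$* if it is a polynomial of degree at most $D$ in the entries of $X$, with coefficients that are measurable functions of $\mathcal D$. It is a *moment certificate* if $f\ge0$, and $f\ge1$ on every data set for which $\hat\beta^*$ is not a global minimiser. It *succeeds* if $\mathrm Ef\to0$.

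Observing $f<1$ proves optimality, and by the Markov inequality a successful certificate does so with probability tending to one. The definition is modelled on spectral certificates analysed through traces of matrix powers. It is close to the low-degree refutations of Kothari, Vempala, Wein, and Xu (2023).

**Theorem 3.3:** *Suppose that Assumptions 3.1–3.3 hold and $v>4\kappa c$. There are a constant $\delta>0$ and a random design $\tilde X$, coupled with $(X,y)$, such that:*

*(i) $\tilde X_1=X_1$, $\tilde X'r=X'r$ and $\tilde X\tilde X'=XX'$;*

*(ii) with probability tending to one, $\hat\beta^*$ is not a global minimiser for the data $(\tilde X,y)$;*

*(iii) for large $p$, every integrable statistic $f$ of degree at most $p^\delta$ satisfies*

$$|\mathrm Ef(\tilde X,y)-\mathrm Ef(X,y)|\le p^{-\delta}\,\mathrm E|f(X,y)|.$$

By (i), the two data sets have the same oracle estimator, and it is a fixed point of OEM for both or for neither. Applying (ii) and (iii) to a moment certificate gives the following.

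**Corollary 3.1:** *Under the conditions of Theorem 3.3, every moment certificate of degree at most $p^\delta$ has $\mathrm Ef\ge1-o(1)$.*

To address all polynomial-time algorithms, we reduce from a testing problem.

**Definition 3.2:** Let $s$ divide $m$, let $d=Lt<m$ with integers $t\ge1$ and $L\ge2$, and let $\tau\in(0,1)$. Let $T$ be a uniform $t$-subset of $\{1,\dots,d\}$, and let $u$ be the unit vector proportional to $1_T-L^{-1}1$. Independently, let $w\in\mathbb R^m$ be uniform among vectors with $s$ entries $\pm s^{-1/2}$ and all others zero. Let $\tilde w$ be uniform among unit vectors at distance $\tau$ from $w$. In the *hidden vector problem* one observes an $m\times d$ matrix $V$ with orthonormal columns. One must decide whether $V$ is uniform, or uniform subject to $Vu=\tilde w$ for an unobserved pair $(u,\tilde w)$.

**Theorem 3.4:** *Assume the conditions of Theorem 3.3, and that $(X,y)$ can be simulated in time polynomial in $p$. Suppose that an errorless polynomial-time algorithm answers with probability tending to one. Then the hidden vector problem has a polynomial-time test with vanishing error probabilities, for some fixed $\tau,\vartheta>0$ and dimensions satisfying $m\sim p$, $s\sim m^{3/4}$ and $st\ge m^{3/2+\vartheta}$.*

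**Remark 3.2:** Mao and Wein (2021) give evidence that detecting an $s$-sparse vector in a random $d$-dimensional subspace of $\mathbb R^m$ is hard when $sd\gg m^{3/2}$. Their coefficient vector $u$ is uniform on the sphere, and their sparse vector has Gaussian nonzero entries. Hardness of Definition 3.2 is therefore a variant of their conjecture, and we do not derive one from the other. Lemma A.5 proves the low-degree bound for our variant. The noise $\tau$ is included because lattice methods can exploit exactly discrete vectors.

## 4. Discussion on the Gaussian case

Let $X$ have i.i.d. $N(0,1)$ entries and $p/n\to\rho\in(0,1)$. Then Assumption 3.2 holds with $v=1/(1-\rho)$ and any positive $\gamma<(1-\sqrt\rho)^2$. In this case the test of Theorem 3.2 can itself be written as a polynomial. The upper and lower bounds then concern the same class of certificates.

**Theorem 4.1:** *Suppose that Assumptions 3.1 and 3.3 hold, $X$ has i.i.d. $N(0,1)$ entries, and $p/n\to\rho\in(0,1)$.*

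*(i) If $4\kappa c(1-\rho)>1$, a moment certificate of degree $O(\log p)$ succeeds.*

*(ii) If $4\kappa c(1-\rho)<1$, then for some $\delta>0$ no moment certificate of degree at most $p^\delta$ succeeds.*

Table 1 evaluates the thresholds. It includes the classical condition that $Q$ be convex, which is $\lambda_{\min}(\Gamma)\ge1/a$ for MCP and $\lambda_{\min}(\Gamma)\ge1/(a-1)$ for SCAD. The limit $c\downarrow1$ for best subset selection is the risk inflation criterion of Foster and George (1994).

**Table 1.** Critical values of $n/p$ for proving global optimality, in the limit $c\downarrow1$.

| Penalty | Convexity of $Q$ | Diagonal certificate | Theorem 4.1 |
|---|---|---|---|
| Best subset | never convex | $\infty$ | $4/3$ |
| MCP, $a=3$ | 5.60 | 1.50 | 1.09 |
| SCAD, $a=3.7$ | 6.53 | 1.27 | 1.06 |

## 5. Concluding remarks

Xiong et al. (2017) showed that a computable local solution is enough for the oracle property. Under Assumptions 3.1–3.3, that solution is also global, but the possibility of proving so depends on collinearity. Diagonal relaxations stop at $v=\kappa c$. Polynomial-time certification continues up to $v=4\kappa c$, beyond which low-degree moment certificates fail.

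The lower bound for general algorithms is conditional, as Theorem 3.4 makes explicit. The upper bound is not yet a practical method, since its exponent grows as $v$ approaches $4\kappa c$. We have not treated the boundary $v=4\kappa c$, coefficients of order $\lambda$, or designs with local correlation such as autoregressive ones.

## Appendix: Proofs

For matrices, $\|\cdot\|$ is the spectral norm, and $o_p(1)$ refers to this norm. A single set subscript selects columns of the design matrices $X$, $\tilde X$ and $Z$, and rows of any other matrix or vector. The exception is $I_J$, the diagonal matrix with ones on $J$ and zeros elsewhere. Put

$$\|G\|_{(s)}=\max_{|T|\le s}\|G_T\|,\qquad \bar\Gamma=X_2'\{I-X_1(X_1'X_1)^{-1}X_1'\}X_2/n.$$

Since $\bar\Gamma$ is a Schur complement, $\bar\Gamma^{-1}$ is the $S^c$ block of $\Gamma^{-1}$, and $h'\Gamma h\ge h_{S^c}'\bar\Gamma h_{S^c}$.

**Lemma A.1:** *For $\mu>0$ and $t\ge0$,*

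$$2P(t)\ge\min(\lambda t,\lambda^2),\qquad \mu t^2+2P(t)\ge2\lambda t\min\{1,(\kappa\mu)^{1/2}\}.$$

**Proof:** Let $x=\min\{1,(\kappa\mu)^{1/2}\}$, so that $\mu\ge x^2/\kappa$. If $t\ge\kappa\lambda$, then $2P(t)=\kappa\lambda^2\ge\lambda^2$, and $x^2t^2/\kappa+\kappa\lambda^2\ge2x\lambda t$. If $t\le\kappa\lambda$, then $2P(t)\ge2\lambda t-t^2/\kappa\ge\lambda t$, and

$$\mu t^2+2P(t)\ge2\lambda t-(1-x^2)t^2/\kappa\ge(1+x^2)\lambda t\ge2x\lambda t.\qquad\blacksquare$$

The next lemma is deterministic. In it, $S$ may be any index set, with $\hat\beta^*$, $g$ and $\bar\Gamma$ defined from that set.

**Lemma A.2:** *Let $B\subset J\subset S^c$, $R=S^c\setminus B$, $\eta\in(0,1)$, and $\gamma,\varphi\in(0,1]$. Let $s\ge|B|/(\eta^2\gamma)$ be a positive integer. Set $\mu_j=(1-\eta)^2$ on $B$, $\mu_j=(1-\eta)\varphi$ on $J\setminus B$, and $\mu_j=\eta\gamma/2$ elsewhere. Suppose that*

*(a) $|\hat\beta_j^*|\ge\kappa\lambda+\lambda\{2\kappa/(\eta\gamma)\}^{1/2}$ for $j\in S$;*

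*(b) $|g_j|\le(1-\eta)\lambda\min\{1,(\kappa\mu_j)^{1/2}\}$ for $j\notin S$;*

*(c) $\Gamma\succeq\gamma I$, $\bar\Gamma\succeq\varphi I_J$ and $\bar\Gamma_{BB}\succeq(1-\eta)I$;*

*(d) $\|\bar\Gamma_{RB}\|_{(s)}\le\eta\gamma/8$.*

*Then $\hat\beta^*$ is the unique global minimiser of $Q$. If $B$ is empty, $(\mu_j)$ is a diagonal certificate.*

**Proof:** Write $\psi_j=\psi_j(h_j;\mu_j)$. For $j\notin S$, (b) and Lemma A.1 give $\psi_j\ge\eta\min(\lambda|h_j|,\lambda^2)$. For $j\in S$, the penalty is unchanged unless $|\hat\beta_j^*+h_j|<\kappa\lambda$, in which case (a) gives $\mu_jh_j^2\ge\kappa\lambda^2$. Thus $\psi_j\ge0$ for $j\in S$ as well. By (c),

$$h'\Gamma h\ge(1-\eta)h_{S^c}'\bar\Gamma h_{S^c}+\eta\gamma\|h\|^2\ge\sum_{j\notin B}\mu_jh_j^2+\eta\gamma\|h_B\|^2. \tag{A1}$$

This proves the last assertion.

Now suppose that $\Delta=Q(\hat\beta^*+h)-Q(\hat\beta^*)\le0$, and let $N=\sum_{j\in R}\min(\lambda|h_j|,\lambda^2)$. For $j\in B$ we have $\eta\gamma h_j^2-2g_jh_j\ge-\lambda^2/(\eta\gamma)$. Hence (A1) gives $\Delta\ge\eta N-|B|\lambda^2/(\eta\gamma)$, so $N\le s\lambda^2$.

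At most $s$ entries of $h_R$ therefore exceed $\lambda$ in absolute value. The others have squared Euclidean norm at most $N$ and $\ell_1$ norm at most $N/\lambda$. Sort these by absolute value into blocks of length $s$. The Euclidean norm of each later block is at most $s^{-1/2}$ times the $\ell_1$ norm of its predecessor. The block norms thus sum to at most $N^{1/2}+N/(\lambda s^{1/2})\le2N^{1/2}$. By (d),

$$2|h_R'\bar\Gamma_{RB}h_B|\le\frac{\eta\gamma}4\|h_B\|(\|h_R\|+2N^{1/2})\le\frac{\eta\gamma}4\|h\|^2+\frac\eta2N.$$

Also, (c) gives $h_R'\bar\Gamma_{RR}h_R\ge\varphi\|h_{J\setminus B}\|^2$ and $h_B'\bar\Gamma_{BB}h_B\ge(1-\eta)\|h_B\|^2$. Substituting in the first inequality of (A1) yields

$$h'\Gamma h\ge\sum_j\mu_jh_j^2+\eta\gamma\|h\|^2/4-\eta N/2.$$

By (5), $\Delta\ge\eta\gamma\|h\|^2/4+\eta N/2$. Therefore $h=0$. ■

**Lemma A.3:** *Under Assumptions 3.1–3.3, the following hold.*

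*(i) $\|g\|^2=\{1+o_p(1)\}\sigma^2p/n$. If $\log k/\log p\to\alpha\in[0,1)$, the $k$th largest $|g_j|$ is $\lambda[\{(1-\alpha)/c\}^{1/2}+o_p(1)]$.*

*(ii) Both $\hat\beta^*$ and the ordinary least squares estimator are within $O_p(\lambda)$ of $\beta$ in the maximum norm.*

*(iii) If $k\log p=o(p)$, then for $i\in\{1,-1,-2\}$,*

$$\max_{|T|\le k}\|(\Gamma^i)_{TT}-p^{-1}\operatorname{tr}(\Gamma^i)I\|=o_p(1).$$

*(iv) Given $\mathcal D$, the law of $X_2$ is invariant under right multiplication by orthogonal matrices that fix $g_{S^c}$.*

**Proof:** (i) We have $n\|g\|^2=\varepsilon'A\varepsilon$, where $A\succeq0$ depends only on $X$. Here $\|A\|=O_p(1)$ and $\operatorname{tr}A=\operatorname{tr}\bar\Gamma=p\{1+o_p(1)\}$. The off-diagonal part of the quadratic form has conditional mean zero and variance $O_p(p)$. The diagonal part is $\sigma^2p\{1+o_p(1)\}$ by the weak law for weighted sums. This gives the norm. The vector $g_{S^c}$ is spherically distributed, so it can be written as a scalar $\{1+o_p(1)\}\sigma n^{-1/2}$ times a standard normal vector. The $k$th largest absolute entry of that normal vector is $\{1+o_p(1)\}\{2(1-\alpha)\log p\}^{1/2}$.

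(ii) The least squares error on $k$ columns, where $k=p_1$ or $p$, is spherically distributed in $\mathbb R^k$ with squared norm $O_p(k/n)$. Its largest entry is therefore $O_p\{(\log(2k)/n)^{1/2}\}$.

(iii) Condition on a spectrum in $[\gamma,1/\gamma]$. For a fixed unit vector $x$, the quantity $x'\Gamma^ix$ is a Lipschitz function of a uniform point on the sphere, with mean $p^{-1}\operatorname{tr}\Gamma^i$. A deviation of any fixed size has probability exponentially small in $p$. Take a union bound over at most $p^k$ supports of size $k$ and a $1/4$-net of size $9^k$ on each.

(iv) Write $X_2=X_2^0O$, with $O$ uniform and independent of $(y,X_1,X_2^0)$. Conditioning on $g$ prescribes the image of one vector under $O'$ and leaves $O$ otherwise uniform. ■

**Proof of Theorem 3.1:** Choose $\eta>0$ with $(1-\eta)^2>c^{-1/2}$, and put $\varphi=(1-\eta)/v$. Let $J\subset S^c$ index the $\lceil p^{\alpha_1}\rceil$ largest $|g_j|$. By Lemma A.3(i), if $\alpha_1<1$ is close enough to one, (b) holds off $J$ with probability tending to one. For any $B\subset J$, it also holds on $B$. Condition (a) follows from Lemma A.3(ii).

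By Lemma A.3(iii), $(\bar\Gamma^{-1})_{JJ}=vI+o_p(1)$, which gives $\bar\Gamma\succeq\varphi I_J$. Applying the same result to sets $S\cup T$ gives $\bar\Gamma_{TT}=I+o_p(1)$, uniformly over $T\subset S^c$ of size $O(p^{\alpha_1})$. Hence (c) and (d) hold for every $B\subset J$, with the smallest permitted $s$. Taking $B=J$ proves (i).

If $v<\kappa c$, take $B$ empty. For small $\eta$, we have $c^{-1/2}<(1-\eta)\min\{1,(1-\eta)(\kappa/v)^{1/2}\}$. Then (b) holds on $J$, and a diagonal certificate exists.

Conversely, let $(\mu_j)$ be a diagonal certificate. Since $P$ is bounded, all $\mu_j$ are nonnegative. Thus $\mu_j\le1/(\Gamma^{-1})_{jj}=1/v+o_p(1)$, uniformly in $j$. For $j\notin S$, we have $\mu_jt^2-2g_jt+\kappa\lambda^2\ge0$ for all $t$, so $g_j^2\le\kappa\lambda^2\mu_j$. If $v>\kappa c$, this contradicts $\max_jg_j^2=\lambda^2\{1/c+o_p(1)\}$. ■

It remains to verify (d) efficiently. A certificate of the required strength is due to Diakonikolas et al. (2024), whose proof also uses Schatten norms and centring. We give a short proof of an explicit polynomial version, which Theorem 4.1 needs.

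**Lemma A.4:** *Let $G$ be an $m\times d$ matrix with rows $\xi_j'$, let $\Sigma\succeq0$, and put $Y_j=\xi_j\xi_j'-\Sigma$. For an integer $q\ge2$, define the $m^q\times m^q$ matrix $M$ by*

$$M_{(i_1,\dots,i_q),(j_1,\dots,j_q)}=\operatorname{tr}(Y_{i_1}Y_{j_1}\cdots Y_{i_q}Y_{j_q})$$

*when the $2q$ indices are distinct, and by zero otherwise. With constants $C_q$ depending only on $q$:*

*(i) for every $G$ and $s\ge1$,*

$$\|G\|_{(s)}^2\le C_q\Big\{d^{1/q}\big(s\|\Sigma\|+\max_j\|\xi_j\|^2\big)+s^{1/2}\|M\|^{1/(2q)}\Big\};$$

*(ii) if the $\xi_j$ are i.i.d. $N(0,\Sigma)$ and $m\le d^2$, then*

$$\mathrm E\operatorname{tr}(MM')^q\le C_q\|\Sigma\|^{4q^2}m^q(m^{1/2}d)^{2q^2}.$$

**Proof:** (i) Fix $T$ with $|T|\le s$. Put $H=\sum_{j\in T}Y_j$, $\Lambda=\|G_T\|^2$ and $\omega=\max_j\|\xi_j\|^2$. Write $\|\cdot\|_{2q}$ for the Schatten norm. Colour the elements of $T$ independently and uniformly with $2q$ colours. Let $H_k$ be $2q$ times the sum of the $Y_j$ of colour $k$. A repeated index cannot have two colours, so

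$$\mathrm E\operatorname{tr}(H_1\cdots H_{2q})=(1_T^{\otimes q})'M1_T^{\otimes q}\le s^q\|M\|.$$

The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that $\mathrm E\|\sum_j\pm A_j\|_{2q}^{2q}\le C_q\operatorname{tr}(\sum_jA_j^2)^q$ for symmetric $A_j$ and independent uniform signs. We have $Y_j^2\preceq2\omega\xi_j\xi_j'+2\Sigma^2$. Symmetrisation therefore gives

$$(\mathrm E\|H_k-H\|_{2q}^{2q})^{1/(2q)}\le\nu:=C_qd^{1/(2q)}(\omega\Lambda+s\|\Sigma\|^2)^{1/2}.$$

Expanding the product and using Hölder's inequality,

$$|\mathrm E\operatorname{tr}(H_1\cdots H_{2q})-\operatorname{tr}H^{2q}|\le(\|H\|_{2q}+\nu)^{2q}-\|H\|_{2q}^{2q}.$$

If $\|H\|_{2q}\ge8q\nu$, the right side is at most $\operatorname{tr}(H^{2q})/2$. Hence, in all cases,

$$\Lambda\le s\|\Sigma\|+\|H\|_{2q}\le s\|\Sigma\|+8q\nu+(2s^q\|M\|)^{1/(2q)}.$$

Solving for $\Lambda$ proves (i).

(ii) Expand $\operatorname{tr}(MM')^q$ as a sum over $q$-tuples $\mathbf i_0,\dots,\mathbf i_{2q-1}$, with $\mathbf i_{2q}=\mathbf i_0$. Each term is a product of $2q$ traces. View trace $x$ as a cycle with $2q$ vertices, one for each matrix $Y$. Its *left* vertices, from $\mathbf i_{x-1}$, alternate with its *right* vertices, from $\mathbf i_x$. Its edges carry column indices. Each vertex has two Gaussian factors, one on each incident edge.

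Apply Wick's formula. Centring removes pairs within a vertex, and distinctness removes all other pairs within a trace. Fix one of the remaining pairings, whose number depends only on $q$. It joins the positions in the tuples into $n_1$ classes with equal row indices, and the edges into $n_2$ closed loops. Each loop gives the trace of a power of $\Sigma$. The pairing therefore contributes at most $m^{n_1}d^{n_2}\|\Sigma\|^{4q^2}$.

Call a Gaussian factor *forward* or *backward* according as its partner lies in a later or an earlier trace. Mark a right vertex if both its factors are forward, and a left vertex if both are backward. Let $a_x$ count the marked vertices of trace $x$. Let $e_x$ count its edges whose two factors have the same direction.

At most $q$ classes meet $\mathbf i_0$. Every other class has a marked vertex in its first trace and another in its last. Every loop has a forward edge in its first trace and a backward edge in its last. Hence

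$$2n_1\le2q+\sum_xa_x,\qquad 2n_2\le\sum_xe_x.$$

An edge between two marked vertices has one factor of each direction, so $e_x\le\min\{2q,\,2(2q-a_x)\}$. Since $m\le d^2$, it follows that $m^{a_x}d^{e_x}\le m^qd^{2q}$. Multiplying over $x$ gives $m^{n_1}d^{n_2}\le m^q(m^{1/2}d)^{2q^2}$. ■

**Proof of Theorem 3.2:** Since $v<4\kappa c$, we can choose $\alpha\in(1/2,3/4)$ and $\eta>0$ such that $(1-\eta)^2>c^{-1/2}$ and

$$\{(1-\alpha)/c\}^{1/2}<(1-\eta)\min\{1,(1-\eta)(\kappa/v)^{1/2}\}.$$

Take $\varphi$ and $J$ as in the proof of Theorem 3.1, with $\alpha_1>\alpha$. Let $B$ index the $d=\lceil p^\alpha\rceil$ largest $|g_j|$. Put $s=\lceil d/(\eta^2\gamma)\rceil$ and $m=|R|$, and fix $q$ with $\alpha+1/4+2/q<1$.

The algorithm ranks the ordinary least squares coefficients by absolute value. It tries each of the $p+1$ resulting nested sets in the role of $S$. It checks (a)–(c) directly, and checks (d) through the upper bound below. It returns a fit only if all checks are defined and pass. By Lemma A.2 it is errorless. By Lemma A.3 and the proof of Theorem 3.1, with probability tending to one the true $S$ is tried and satisfies (a)–(c).

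Let $e=g_R/\|g_R\|$. Choose $V$ uniformly among the $m\times d$ matrices with orthonormal columns that are orthogonal to $e$ and whose span contains the columns of $(I-ee')\bar\Gamma_{RB}$. Draw an independent $m\times d$ standard normal matrix $G_0$, and put

$$\Omega=\{G_0'(I-ee')G_0\}^{1/2},\qquad G=V\Omega+ee'G_0.$$

Then $\bar\Gamma_{RB}=(ee'+VV')\bar\Gamma_{RB}$ and $V=(I-ee')G\Omega^{-1}$. For every input, therefore,

$$\|\bar\Gamma_{RB}\|_{(s)}\le\|\Gamma\|\Big\{\|e\|_{(s)}+\|\Omega^{-1}\|\big(\|G\|_{(s)}+\|e\|_{(s)}\|G\|\big)\Big\}. \tag{A2}$$

The algorithm bounds $\|G\|_{(s)}$ by Lemma A.4(i) with $\Sigma=I$. This takes time $p^{O(q)}$.

For the true $S$, Lemma A.3(iv) shows that $V$ is, given $g$, a uniform orthonormal frame in $e^\perp$. Hence $G$ is a standard normal matrix. By the Markov inequality and Lemma A.4(ii), with probability tending to one,

$$\max_j\|\xi_j\|^2\le dp^{1/q},\qquad \operatorname{tr}(MM')^q\le m^{2q}(m^{1/2}d)^{2q^2}. \tag{A3}$$

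Whenever (A3) holds and $\|\Sigma\|$ is bounded, the right side of Lemma A.4(i) is

$$O\big(p^{\alpha+2/q}+p^{\alpha+1/4+1/(2q)}\big)=o(p). \tag{A4}$$

Finally, $\|e\|_{(s)}^2=O_p(s\log p/p)$, $\|\Omega^{-1}\|=O_p(p^{-1/2})$ and $\|G\|=O_p(p^{1/2})$. The computed bound in (A2) is thus $o_p(1)$, and (d) is verified. ■

The lower bounds rest on the following lemma about random rotations.

**Lemma A.5:** *Let $u,w,\tilde w$ be as in Definition 3.2, with $s\ge m^{1/2}$ and $st\ge m^{3/2+\vartheta}$ for a fixed $\vartheta>0$. Let $U$ be any fixed $m\times d$ matrix with orthonormal columns. Let $O_0$ be uniform on $SO(m)$. Given $(u,\tilde w)$, let $O_1$ be uniform on $\{O\in SO(m):O\tilde w=Uu\}$. For $m$ large enough, depending only on $\vartheta$, every polynomial $F$ of degree at most $m^{\vartheta/30}$ satisfies*

$$|\mathrm EF(O_1)-\mathrm EF(O_0)|\le m^{-\vartheta/30}\,\mathrm E|F(O_0)|.$$

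**Proof:** Put $D=\lfloor m^{\vartheta/30}\rfloor$. Below, $C$ denotes absolute constants, and tensors carry the Euclidean norm.

*Step 1: harmonic expansion.* Identify the spherical harmonics of degree $\ell$ with the traceless symmetric tensors of order $\ell$. They form an absolutely irreducible representation of $SO(m)$, of dimension $N_\ell\le m^\ell$. Let $\Pi_\ell$ be the orthogonal projection onto them. For a unit vector $x$, put $\Phi_\ell(x)=\Pi_\ell x^{\otimes\ell}/\|\Pi_\ell x^{\otimes\ell}\|$. The reproducing kernel of degree $\ell$ is $N_\ell\langle\Phi_\ell(\cdot),\Phi_\ell(\cdot)\rangle$. Pairing $x^{\otimes\ell}$ with the traceless tensor $\operatorname{Re}(x+\mathrm i\bar x)^{\otimes\ell}$, for a unit vector $\bar x\perp x$, shows that $\|\Pi_\ell x^{\otimes\ell}\|^2\ge2^{-\ell}$.

Fix a unit vector $x_0$ and consider the functions $x\mapsto\mathrm E\{F(O_0)\mid O_0x_0=x\}$, with $\deg F\le D$. They form a finite-dimensional rotation invariant space, which is therefore a sum of harmonic spaces. On each great circle they are trigonometric polynomials of degree at most $D$. The harmonic $\operatorname{Re}(x_1+\mathrm ix_2)^\ell$ has degree $\ell$ on one such circle, so only $\ell\le D$ can occur. The reproducing property and the independence of $u$ and $\tilde w$ now give

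$$\mathrm EF(O_1)-\mathrm EF(O_0)=\sum_{\ell=1}^D\mathrm E\{F(O_0)\Lambda_\ell(O_0)\}, \tag{A5}$$

where $\Lambda_\ell(O)=N_\ell\langle\mathrm E\Phi_\ell(Uu),\,O^{\otimes\ell}\mathrm E\Phi_\ell(\tilde w)\rangle$. By Schur orthogonality,

$$\mathrm E\Lambda_\ell(O_0)^2=N_\ell\|\mathrm E\Phi_\ell(Uu)\|^2\|\mathrm E\Phi_\ell(\tilde w)\|^2. \tag{A6}$$

*Step 2: the two factors.* Let $(\bar T,\bar u)$ be an independent copy of $(T,u)$. Then $u'\bar u=(|T\cap\bar T|-t/L)/\{t(1-1/L)\}$. Hoeffding's inequality for sampling without replacement gives

$$\|\mathrm E\Phi_\ell(Uu)\|^2\le2^\ell\,\mathrm E(u'\bar u)^\ell\le(C\ell/t)^{\ell/2}.$$

By the Funk–Hecke formula, $\mathrm E\{\Phi_\ell(\tilde w)\mid w\}$ is $\Phi_\ell(w)$ times a constant in $[-1,1]$. It is therefore enough to treat $w$.

Generate $w$ by randomly partitioning the coordinates into $s$ equal groups and choosing a uniform signed coordinate vector $\zeta_k$ from each group. Then $s^{1/2}w=\zeta=\sum_k\zeta_k$. By convexity we may fix the partition, which makes the $\zeta_k$ independent. The odd moment tensors of $\zeta_k$ vanish, and its even moment tensors of positive order have norm $(s/m)^{1/2}\le1$. Its cumulant tensor of order $j$ thus has norm at most $j^{2j}(s/m)^{1/2}$.

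Cumulant tensors of different groups are orthogonal. Hence the cumulant of order $j$ of $\zeta$ has norm at most $j^{2j}s/m^{1/2}$. It vanishes for odd $j$ and equals $(s/m)I$ for $j=2$.

Expand $\mathrm E\zeta^{\otimes\ell}$ in cumulants, over at most $\ell^\ell$ set partitions. The projection $\Pi_\ell$ removes every term with a block of size two. Each remaining term has at most $\ell/4$ blocks. Since $s\ge m^{1/2}$,

$$\|\mathrm E\Phi_\ell(w)\|^2\le2^\ell s^{-\ell}\ell^{6\ell}(s/m^{1/2})^{\ell/2}.$$

Substituting in (A6),

$$\|\Lambda_\ell\|_{L^2}\le\{C\ell^{13}m^{3/2}/(st)\}^{\ell/4}\le(C\ell^4m^{-\vartheta/4})^\ell.$$

*Step 3: hypercontractivity.* In the Hilbert–Schmidt metric, $SO(m)$ has Ricci curvature $(m-2)/4$ (Anderson, Guionnet, & Zeitouni, 2010, Appendix F). For $b\ge2$, its heat semigroup is therefore a contraction from $L^2$ to $L^b$ at time $2\log(b-1)/(m-2)$ (Bakry, Gentil, & Ledoux, 2014, Chapter 5). Polynomials of degree at most $k$ form an invariant space, on which the eigenvalues of the negative Laplacian are at most $k(k+m-2)/2$. For $k\le m-2$, such a polynomial consequently has $L^b$ norm at most $(b-1)^{2k}$ times its $L^2$ norm.

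Taking $b=4$ and interpolating gives $\|F\|_{L^2}\le81^D\|F\|_{L^1}$. A second interpolation gives $\|F\|_{L^{1+1/D}}\le81^2\|F\|_{L^1}$. Also, $\|\Lambda_\ell\|_{L^{D+1}}\le D^{2\ell}\|\Lambda_\ell\|_{L^2}$. By Hölder's inequality, the absolute value of (A5) is at most

$$81^2\|F\|_{L^1}\sum_{\ell=1}^D(CD^6m^{-\vartheta/4})^\ell=O(m^{-\vartheta/20})\|F\|_{L^1}.\qquad\blacksquare$$

**Proof of Theorem 3.3:** Since $v>4\kappa c$, we can fix $\alpha\in(3/4,1)$ and $\tau\in(0,1)$ with

$$(1-\alpha)/c>\kappa\big(v^{-1/2}+\gamma^{-5/2}\tau\big)^2. \tag{A7}$$

Put $L=\lceil p^{(\alpha-3/4)/2}\rceil$, $t=\lceil p^\alpha/L\rceil$, $d=Lt$ and $s=\lceil p^{3/4}\rceil$. Let $m$ be the largest multiple of $s$ not exceeding $p-p_1-d-1$. Then $m\sim p$ and $s\log p=o(t)$, and Lemma A.5 applies with $\vartheta=(\alpha-3/4)/3$.

*Construction.* If $g_j=0$ for some $j\notin S$, an event whose probability tends to zero, put $\tilde X=X$. Otherwise let $B$ index the $d$ largest $|g_j|$. Let $R$ consist of the first $m+1$ indices outside $S\cup B$, and let $A=(B\cup R)^c$. Thus $|A|\le p_1+s$. Put $e=g_R/\|g_R\|$.

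We need a sparse orthonormal basis of $e^\perp$. Split $R$ repeatedly into nearly equal halves until only singletons remain. For each split of a set into $R_1$ and $R_2$, take a unit vector in the span of $g_{R_1}$ and $g_{R_2}$, extended by zeros, that is orthogonal to $e$. These $m$ vectors are orthonormal. They form an $(m+1)\times m$ matrix $\Psi$ with at most $(m+1)\lceil\log_2(m+1)\rceil$ nonzero entries.

For $O\in SO(m)$, let $X(O)$ be $X$ with $X_R$ replaced by $X_R(ee'+\Psi O\Psi')$. Define

$$K=(\Gamma^{-1})_{\cdot B}\{(\Gamma^{-1})_{BB}\}^{-1}\operatorname{diag}(\operatorname{sign}g_B),\qquad W=\Psi'K_R.$$

Take a polar decomposition $W=U(W'W)^{1/2}$, where $U$ has orthonormal columns. Draw $(T,u,w,\tilde w)$ independently of the data, identifying $\{1,\dots,d\}$ with $B$. Draw $O_1$ as in Lemma A.5, and set $\tilde X=X(O_1)$.

*Parts (i) and (iii).* The matrix $ee'+\Psi O\Psi'$ is orthogonal and fixes $g_R$. This proves (i), and shows that $\mathcal D$ does not change with $O$. Given $(X,y)$, the function $O\mapsto f(X(O),y)$ is therefore a polynomial of degree no larger than that of $f$. By Lemma A.3(iv), $(X(O_0),y)$ has the same law as $(X,y)$ when $O_0$ is uniform and independent of the data. Apply Lemma A.5 conditionally on $(X,y)$ and take expectations. This proves (iii) for any positive $\delta<\vartheta/30$.

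*Part (ii).* Define $\theta\ge0$ by $\theta^2=p\operatorname{tr}(\Gamma^{-2})/(\operatorname{tr}\Gamma^{-1})^2-1$. With probability tending to one, $\theta\le\gamma^{-2}$. We have $K_B=\operatorname{diag}(\operatorname{sign}g_B)$, and Lemma A.3(iii) gives

$$K'\Gamma K=v^{-1}I+o_p(1),\qquad K'K=(1+\theta^2)I+o_p(1),\qquad K_A=o_p(1).$$

Thus $K_R'K_R=\theta^2I+o_p(1)$. Since $\mathrm Euu'\preceq I/(d-1)$, we have $e'K_Ru=o_p(1)$. Moreover, $W'W=K_R'(I-ee')K_R$. The inequality $(x^{1/2}-\theta)^2\le|x-\theta^2|$ for $x\ge0$ now gives

$$\|Wu-\theta Uu\|^2\le\|(W'W-\theta^2I)u\|=o_p(1).$$

Consequently,

$$\|K_Ru-\theta\Psi Uu\|=o_p(1). \tag{A8}$$

Define a direction $h$ by

$$h_B=t^{-1/2}K_B1_T,\qquad h_R=\theta\Psi w,\qquad h_A=0.$$

Then $\tilde Xh=X_Bh_B+\theta X_R\Psi O_1w$. We have $\|t^{-1/2}1_T-u\|=O(L^{-1/2})$ and $\|O_1w-Uu\|=\tau$. Comparing $\tilde Xh$ with $XKu$ by means of (A8) gives

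$$n^{-1/2}\|\tilde Xh\|\le v^{-1/2}+\gamma^{-5/2}\tau+o_p(1).$$

Since $g_R'\Psi=0$, Lemma A.3(i) gives

$$g'h=t^{-1/2}\sum_{j\in T}|g_j|\ge t^{1/2}\lambda\big[\{(1-\alpha)/c\}^{1/2}+o_p(1)\big].$$

Each column of $\Psi$ enters $\Psi w$ with probability $s/m$. Hence $h$ has at most $t+O_p(s\log p)=t\{1+o_p(1)\}$ nonzero entries, none of them in $S$. Let $\tilde Q$ be the criterion (2) for $(\tilde X,y)$. With $x=n\,g'h/\|\tilde Xh\|^2$,

$$\tilde Q(\hat\beta^*+xh)-\tilde Q(\hat\beta^*)\le t\lambda^2\left\{\kappa-\frac{(1-\alpha)/c}{(v^{-1/2}+\gamma^{-5/2}\tau)^2}+o_p(1)\right\}.$$

By (A7), this is negative with probability tending to one. ■

**Proof of Theorem 3.4:** Use the parameters of the preceding proof. Given $V$, simulate $(X,y)$ independently and compute $U$. Draw $O$ uniformly from $\{O\in SO(m):OV=U\}$, and run the errorless algorithm on $(X(O),y)$. Declare that $V$ is uniform if the algorithm returns $\hat\beta^*$. Otherwise declare that a vector is hidden. All steps take polynomial time.

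If $V$ is uniform, then $O$ is uniform and independent of $(X,y)$. The input then has the law of $(X,y)$. By Theorem 3.1(i), the algorithm returns $\hat\beta^*$ with probability tending to one.

If $Vu=\tilde w$, then $O\tilde w=Uu$. Given $(X,y,u,\tilde w)$, the law of $O$ is invariant under right multiplication by rotations that fix $\tilde w$. Hence $O$ has the law of $O_1$. By Theorem 3.3(ii), an errorless algorithm returns $\hat\beta^*$ with probability tending to zero. ■

**Proof of Theorem 4.1:** Part (ii) is Corollary 3.1. For (i), use the constants and the sets $B,J,R$ from the proof of Theorem 3.2, with $\gamma<(1-\sqrt\rho)^2$. These sets are functions of $\mathcal D$, as is $z=X_2'r/\|r\|$.

Let $Z$ contain the coordinates of $X_2$ in an orthonormal basis of $\operatorname{span}(X_1,y)^\perp$, chosen as a function of $(X_1,y)$. Given $\mathcal D$, the matrix $Z$ is linear in $X$ and is an $(n-p_1-1)\times(p-p_1)$ standard normal matrix. Moreover,

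$$\bar\Gamma=(zz'+Z'Z)/n.$$

Put $\Sigma=Z_B'Z_B/n$ and $G=n^{-1/2}Z_R'Z_B$, and form $M$ as in Lemma A.4. Given $\mathcal D$ and $Z_B$, the rows $\xi_j'$ of $G$ are i.i.d. $N(0,\Sigma)$. Define

$$A_1=\Gamma-\gamma I,\qquad A_2=Z'Z/n-\varphi I_J,\qquad A_3=\Sigma-(1-\eta)I.$$

Let $\mathcal E$ be the event that $r\ne0$, that (a) and (b) hold, and that $(sd)^{1/2}\max_jz_j^2/n\le\eta\gamma/16$. It is determined by $\mathcal D$, and its probability tends to one. Set $f=1$ off $\mathcal E$. On $\mathcal E$, with $k=\lceil C_0\log p\rceil$, set

$$f=\sum_{i=1}^3\operatorname{tr}(I-A_i/5)^{2k}+\sum_{j\in R}\left(\frac{\|\xi_j\|^2}{dp^{1/q}}\right)^{2q}+\frac{\operatorname{tr}(MM')^q}{m^{2q}(m^{1/2}d)^{2q^2}}.$$

This statistic is nonnegative and has degree $O(\log p)$.

Suppose that $f<1$. Then $\mathcal E$ holds and every $A_i$ has its eigenvalues in $(0,10)$. This gives (c) and $\|\Sigma\|\le11$. Also, (A3) holds. By (A4), for large $p$,

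$$\|\bar\Gamma_{RB}\|_{(s)}\le\eta\gamma/16+n^{-1/2}\|G\|_{(s)}\le\eta\gamma/8.$$

By Lemma A.2, $f$ is a moment certificate.

It remains to bound $\mathrm Ef$. The singular values of a $k_1\times k_2$ standard normal matrix, $k_1\ge k_2$, lie within $k_2^{1/2}+x$ of $k_1^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). In particular, $\|\Sigma\|$ has bounded moments of each fixed order. The second and third terms of $f$ therefore have expectations $O(1/p)$ and $O(m^{-q})$, the latter by Lemma A.4(ii).

Fix $\varphi_1\in(\varphi,1-\rho)$. Projecting $Z_J$ away from the other columns of $Z$ leaves a standard normal matrix with $n-p-1+|J|$ rows and $o(n)$ columns. Outside an exponentially small event, we thus have both $Z'Z/n\succeq\varphi_1I_J$ and $Z'Z/n\succeq\gamma I$. A convex combination gives $A_2\succeq(1-\varphi/\varphi_1)\gamma I$. The singular value bound applies directly to $A_1$ and $A_3$.

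Hence, for some $c_1>0$, all three matrices have their eigenvalues in $[c_1,5]$ except with probability at most $e^{-c_1n}$. The same bound gives $\mathrm E(1+\|X\|^2/n)^{4k}\le C^k$. By the Cauchy–Schwarz inequality, after enlarging $C$, the first term of $f$ has expectation at most

$$3p(1-c_1/5)^{2k}+3pC^ke^{-c_1n/2}.$$

This tends to zero when $C_0$ is large enough. Therefore $\mathrm Ef\to0$. ■
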